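# HOW MANY BINS ARE NEEDED FOR UNFOLDING? A REDUCTION TO ONE-PARAMETER SUBMODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many intervals are needed for grouped data in a Poisson inverse problem to preserve the order of the minimax risk under all quadratic losses at once. The data are one-dimensional, the nonnegative folding kernel is arbitrary, and the unknown function ranges over an ellipsoid of uniformly bounded relative perturbations of a reference function. The answer is the number of intervals needed in the hardest one-parameter submodel, when each submodel may choose its own bins. This follows from a theorem on step functions: on the image of a Hilbert ball in $L^2$, one fixed partition into $O(m)$ intervals approximates almost as well, in the worst case, as $m$ intervals chosen separately for each function. For totally positive kernels and Sobolev classes of integer order, the number of bins is bounded on both sides in terms of the effective dimension, with a logarithmic gap that cannot be closed in general. For unfolding sphere sizes from linear sections, with smoothness $s$, experiment size $t$ and a reference function bounded away from zero and infinity, the optimal number is of order $t^{1/(2s+2)}$. Equally populated bins require at least the order $t^{2/(2s+1)}$.

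**Keywords:** inverse problem, grouped data, Fisher information, free-knot approximation, total positivity, stereology.

**Mathematics Subject Classification:** 62G05, 62C20, 41A15, 45Q05.

## 1. THE BINNING PROBLEM

Spheres with radii in $[0,1]$ are scattered in an opaque medium, and a straight line is drawn through it. In the model of Szkutnik [18], the half-lengths of the resulting chords form a Poisson process on $[0,1]$ with intensity $t\mathcal Kf$, where

$$(\mathcal Kf)(y)=\int_0^1k(y,x)f(x)\,dx \tag{1}$$

and $k(y,x)=2y\mathbf 1_{\{y<x\}}$. Recovering the intensity $f$ of the radii is the Spektor–Lord–Willis (SLW) problem. We allow any measurable kernel $k\ge0$ in (1). Data on another interval, or on the whole line, can be brought to $[0,1]$ by an increasing transformation.

Fix a reference function $f_0\ge0$, normalized so that $d\mu=\mathcal Kf_0\,dy$ is a probability measure. It may vanish or be unbounded. Let $H$ be a separable real Hilbert space of measurable functions on $[0,1]$ such that $\sup|u|\le L\|u\|$ for some $L\ge1$. The unknown function is

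$$f=f_0(1+u),\qquad u\in\Theta=\{u\in H:\ \|u\|\le1,\ u\ge-1\}. \tag{2}$$

The observed process then has mean measure $t(1+Tu)\,d\mu$, where

$$Tu=\mathcal K(f_0u)/\mathcal Kf_0,\qquad |Tu|\le L\|u\|.$$

A *binning* $\mathcal B$ is a partition of $[0,1]$ into $|\mathcal B|$ intervals. Let $A$ be a bounded linear operator from $H$ to a separable Hilbert space. Write

$$R_t(A)=\inf_{\hat a}\sup_{u\in\Theta}\mathrm E\|\hat a-Au\|^2$$

for the minimax risk with ungrouped data, and $R_t(\mathcal B,A)$ for the same quantity when $\hat a$ may use only the bin counts. Depending on $A$, the target may be the whole function, its value at a point, or a moment. A histogram is often recorded before its uses are known, so we define its *efficiency* by

$$\mathrm{eff}_t(\mathcal B)=\inf_{A\ne0}\frac{R_t(A)}{R_t(\mathcal B,A)}.$$

How many bins are needed to keep the efficiency away from zero?

The effect of grouping on minimax risks was studied by Johnstone and Silverman [10], for operators whose singular functions remain tractable after binning. The likelihood theory in [18] requires approximately equally populated bins and measures discretization in the Hilbert–Schmidt norm. The resulting rates for the SLW problem are slowed by the binning, and equal population is retained there as a rule for practice. For an integrated squared loss in the SLW problem, minimax rates from binned data were later obtained by spectral methods [7, 19]. Classical work on optimal grouping [3, 16] concerns a fixed parametric model. To our knowledge, no characterization of the necessary number of bins has been available for a general operator.

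The aim of this paper is to give one. Section 2 contains the main result: one binning can serve all directions $u$ almost as well as binnings tailored to each of them. Section 3 translates this into minimax risks and evaluates the answer for totally positive kernels. The SLW problem is worked out in Section 4. All proofs, followed by two auxiliary lemmas, are in the Appendix.

## 2. ONE BINNING FOR ALL DIRECTIONS

Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and let $P_{\mathcal B}$ be the orthogonal projection onto the functions that are constant on each bin. For a standard normal variable $Z$ and $0<p<1$, define $z_p$ and $\psi(p)$ by

$$\mathrm P(|Z|>z_p)=p,\qquad \psi(p)=\mathrm E\,Z^2\mathbf 1_{\{|Z|\le z_p\}},$$

and put $\psi(0)=1$. The function $\psi$ is decreasing, $\psi(1/2)>1/15$, and

$$1-\psi(p)\le2p\log(e/p). \tag{3}$$

**Theorem 1.** *Let $\mu$ be any finite non-atomic measure on $[0,1]$, $H$ any real Hilbert space, and $T:H\to L^2(\mu)$ any bounded linear operator. For all integers $M\ge m\ge1$,*

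$$\min_{|\mathcal B|\le M}\ \sup_{\|u\|\le1}\|Tu-P_{\mathcal B}Tu\|_\mu^2\ \le\ \frac1{\psi\big((m-1)/M\big)}\ \sup_{\|u\|\le1}\ \min_{|\mathcal B|\le m}\|Tu-P_{\mathcal B}Tu\|_\mu^2. \tag{4}$$

On the right, the bins are chosen with full knowledge of $u$. On the left, they are fixed in advance. The factor is less than 15 for $M=2m$ and tends to one as $M/m\to\infty$. It does not depend on $\mu$, $T$ or the dimension of $H$.

The proof also indicates what should replace equal population. In finite dimensions, it produces a binning together with a Gaussian law on the directions that this binning approximates worst, such that *all bins have the same expected approximation error*. The construction uses a fixed-point lemma, and no claim is made about its computational cost.

The closest results we know are average-case comparisons of linear and nonlinear approximation. Litvak and Tikhomirov [12, Proposition 7.1] compare $2m$ fixed coordinates of a Gaussian vector with its $m$ largest ones. Creutzig, Müller-Gronbach and Ritter [4] treat free-knot splines for integrated Wiener processes and diffusions. Counting the intervals of equal error that free knots must miss, as we do below, appears in [4, Proposition 5]. The use of the simplex of partitions is familiar from fair division [17], and hardest one-dimensional subproblems are familiar from the estimation of linear functionals [6].

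Three examples, all with Lebesgue measure, show the limits of Theorem 1.

1. *The factor is optimal up to the logarithm in (3), as $m/M\to0$.* Let $T$ map the standard basis of $\mathbb R^{M+1}$ to normalized Haar functions with disjoint supports. The left side of (4) is one, because $P_{\mathcal B}T$ has a nontrivial kernel. With $m=3r+1$ bins, the $r$ largest terms of $Tu$ can be reproduced exactly. The supremum on the right is therefore at most $1-r/(M+1)$.

2. *The Hilbert ball cannot be replaced by an arbitrary convex symmetric set.* For functions of total variation at most one, free knots give squared error at most $m^{-2}$ (see [5]). A unit jump in the middle of the longest of $M$ fixed bins leaves squared error at least $1/(4M)$.

3. *Intervals cannot be replaced by measurable sets.* Let $Tu=\sum_{j\le n}u_jr_j$, where the $r_j$ are Rademacher functions. Rounding the values of $Tu$ makes the supremum on the right tend to zero with $1/m$, uniformly in $n$, because fourth moments are bounded. By the sub-Gaussian bound and Jensen's inequality, the mean of $(r_1,\dots,r_n)$ over a set $B$ has squared length at most $2\log(1/\mu(B))$. Hence $\sum_j\|P_{\mathcal B}r_j\|_\mu^2\le2\log M$, and the left side is at least $1-2n^{-1}\log M$ (cf. [1]).

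## 3. MINIMAX RISKS AND THE NUMBER OF BINS

Return to model (2). For $\|u\|=1$, the Fisher information at $\theta=0$ in the submodel $f_0(1+\theta u)$ is $t\|Tu\|_\mu^2$ before grouping and $t\|P_{\mathcal B}Tu\|_\mu^2$ after it. Adding one unit of information for the constraint $|\theta|\le1$ leads to the relative loss

$$d_t(\mathcal B,u)=\frac{t\|Tu-P_{\mathcal B}Tu\|_\mu^2}{\|u\|_t^2},\qquad \|u\|_t^2=\|u\|^2+t\|Tu\|_\mu^2.$$

Put

$$\Delta_t(\mathcal B)=\sup_{u\ne0}d_t(\mathcal B,u),\qquad \delta_t(m)=\sup_{u\ne0}\min_{|\mathcal B|\le m}d_t(\mathcal B,u).$$

Thus $\delta_t(m)$ is the loss in the hardest one-parameter submodel, grouped in its own best way. The next theorem shows that $\Delta_t$ governs the minimax risks over all estimators.

**Theorem 2.** *In model (2), let $\kappa=4\pi^2L^2(1+L)$. For every $t>0$ and every binning $\mathcal B$,*

$$\kappa^{-1}\big(1-\Delta_t(\mathcal B)\big)\le\mathrm{eff}_t(\mathcal B)\le\kappa\big(1-\Delta_t(\mathcal B)\big). \tag{5}$$

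*Moreover, if $\Delta_\tau(\mathcal B)\le1/2$ for some $\tau>0$, then for all $t>0$ and all $A$,*

$$R_t(\mathcal B,A)\le3\kappa\Big(R_t(A)+\sup_{u\ne0}\frac{\|Au\|^2}{\|u\|_\tau^2}\Big). \tag{6}$$

Inequality (6) is useful when only one loss matters and a coarser binning will do. Combining (5) with Theorem 1 answers the question of Section 1.

**Corollary 1.** *In model (2), for all $t>0$ and $M\ge m\ge1$,*

$$\delta_t(M)\le\min_{|\mathcal B|\le M}\Delta_t(\mathcal B)\le\delta_t(m)+\frac{2m}M\log\frac{eM}m. \tag{7}$$

*Consequently, for any positive integers $m_t$, $t\ge1$, the following are equivalent:*

1. *There are $C,c>0$ and binnings $\mathcal B_t$ with $|\mathcal B_t|\le Cm_t$ and $\mathrm{eff}_t(\mathcal B_t)\ge c$ for all $t\ge1$.*
2. *There are $C,c>0$ such that, for every $t\ge1$ and every unit vector $u$, some binning $\mathcal B=\mathcal B(t,u)$ with at most $Cm_t$ bins satisfies*
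$$1+t\|P_{\mathcal B}Tu\|_\mu^2\ge c\,\big(1+t\|Tu\|_\mu^2\big).$$

The second condition involves only the approximation of one function at a time. It can be checked without knowing where the common bins should lie, and we now do so for a large class of operators.

A kernel is *totally positive* if $\det[k(y_i,x_j)]\ge0$ for all $n$, all $y_1<\dots<y_n$ and all $x_1<\dots<x_n$. The SLW kernel has this property. So do Gaussian convolution kernels and the kernels of mixtures of one-parameter natural exponential families. For an integer $s\ge1$, let $H=W_2^s$ with

$$\|u\|^2=\sum_{j<s}u^{(j)}(0)^2+\int_0^1u^{(s)}(x)^2\,dx. \tag{8}$$

Taylor's formula shows that one may take $L=2$. A ball of radius $\rho\ge1$ is covered by replacing $t$ with $\rho^2t$ in $d_t$ and taking $L=2\rho$.

The operator $T:H\to L^2(\mu)$ is compact, because $H$ embeds compactly in $C[0,1]$. Let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values, and define the effective dimension and the required number of bins by

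$$N(\tau)=\#\{j:\tau\sigma_j^2>1\},\qquad m_t(\varepsilon)=\min\{|\mathcal B|:\Delta_t(\mathcal B)\le\varepsilon^2\}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every totally positive kernel, every reference function $f_0$, every space $H=W_2^s$ with norm (8), and all $t\ge2$ and $0<\varepsilon\le1/2$,*

$$N\Big(\frac t{2\varepsilon^2}\Big)\le m_t(\varepsilon)\le C\,\frac{\log t}\varepsilon\,N\Big(\frac{2t}{\varepsilon^2}\Big).$$

No smoothness of $k$ or $f_0$ is assumed, and the singular values may decay at any rate. In this generality, the factor $\varepsilon^{-1}\log t$ cannot be improved.

**Proposition 1.** *Let $s,n\ge1$, $f_0=1$ and $H=W_2^s$. For every $t\ge t_0(s,n)$ there is a totally positive kernel, depending on $t$, such that $N(\tau)\le2n$ for all $\tau$ and*

$$m_t(\varepsilon)\ge\frac{n\log t}{320\,\varepsilon},\qquad 0<\varepsilon\le1/80.$$

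## 4. EXAMPLE: THE SLW PROBLEM

Theorem 3 applies to the SLW problem even if $f_0$ is unbounded or arbitrarily close to zero, cases that the special binning of [18] does not cover. When $f_0$ is bounded away from zero and infinity, a direct calculation removes the logarithm and locates the bins.

**Theorem 4.** *Consider the SLW kernel, with $H=W_2^s$ and $0<\inf f_0\le\sup f_0<\infty$. Let $t\ge1$ and $m\ge2$. The constants below depend only on $s$ and the bounds on $f_0$.*

1. *The binning $\mathcal B_m^*$ with endpoints $1-(1-i/m)^2$, $i=0,\dots,m$, satisfies $\Delta_t(\mathcal B_m^*)\le Ct^{1/(s+1)}m^{-2}$.*
2. *Every binning with $m$ bins has $\mathrm{eff}_t(\mathcal B)\le Cm^{2s+2}/t$. For bins of equal length, the bound improves to $Cm^{2s+1}/t$. For bins of equal $\mu$-measure, it improves to $Cm^{s+1/2}/t$.*
3. *Let $Au=f_0u\in L^2(x\,dx)$, so that the loss is $\int(\hat f-f)^2x\,dx$. Then*
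$$\inf_{|\mathcal B|\le m}R_t(\mathcal B,A)\asymp R_t(\mathcal B_m^*,A)\asymp R_t(A)+m^{-2s}.$$

Thus order $t^{1/(2s+2)}$ bins are necessary and sufficient for efficiency bounded away from zero. With equally populated bins, at least order $t^{2/(2s+1)}$ are necessary, which is more than the square of the optimal number. The two rules differ at the right endpoint. Long chords are rare, so equal population makes the last bins wide, whereas an efficient binning must make them narrow.

## 5. APPENDIX

*Proof of (3).* Let $\varphi$ be the standard normal density and $z=z_p$. Integration by parts gives $1-\psi(p)=p+2z\varphi(z)$. Now use the standard tail bounds $2z\varphi(z)\le(1+z^2)p$ and $p\le e^{-z^2/2}$. □

*Proof of Theorem 1.* Let $\delta$ be the supremum on the right of (4), and let $p=(m-1)/M$. The case $m=1$ is trivial, so assume $p>0$. For an interval $B$, put

$$q_B(u)=\min_{c\in\mathbb R}\int_B(Tu-c)^2d\mu=\int_B(Tu)^2d\mu-\frac{(\int_BTu\,d\mu)^2}{\mu(B)},$$

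with $q_B=0$ if $\mu(B)=0$. This is a nonnegative quadratic form in $u$. It is continuous in the endpoints of $B$, since $\mu$ is non-atomic and $0\le q_B(u)\le\int_B(Tu)^2d\mu$.

Identify a binning into consecutive, possibly degenerate intervals $B_1,\dots,B_M$ with the vector of their lengths. These vectors form a compact simplex $\Sigma$.

*Step 1: equalizing the errors.* Suppose first that $\dim H=n<\infty$. Let $Q_i=Q_i(\mathcal B)$ be the operator of the form $q_{B_i}$, and let $Q=\sum_iQ_i$. Then

$$\langle Qu,u\rangle=\|Tu-P_{\mathcal B}Tu\|_\mu^2.$$

For $\beta>0$, define

$$S(\mathcal B)=\frac{\exp(\beta Q)}{\operatorname{tr}\exp(\beta Q)},\qquad e_i(\mathcal B)=\operatorname{tr}\big(S(\mathcal B)Q_i\big).$$

The functions $e_i$ are continuous and nonnegative on $\Sigma$, and $e_i$ vanishes when $B_i$ has length zero. Consider the closed sets $C_i=\{e_i=\max_je_j\}$. The face of $\Sigma$ spanned by any nonempty set $I$ of vertices is covered by the $C_i$ with $i\in I$. By the Knaster–Kuratowski–Mazurkiewicz lemma [11], closed sets with this covering property have a common point.

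Fix such a point $\mathcal B$, write $S=S(\mathcal B)$, and let $a$ be the common value of the $e_i(\mathcal B)$. Since

$$\beta\lambda_{\max}(Q)\le\log\operatorname{tr}e^{\beta Q}=\beta\operatorname{tr}(SQ)-\operatorname{tr}(S\log S),$$

we have

$$\lambda_{\max}(Q)\le Ma+\beta^{-1}\log n. \tag{9}$$

*Step 2: comparison with free knots.* For any $u$, choose a binning $\mathcal C$ with at most $m$ bins and $\|Tu-P_{\mathcal C}Tu\|_\mu^2\le\delta\|u\|^2$. At most $m-1$ of the $B_i$ contain a cut point of $\mathcal C$ in their interior. On each of the others, $P_{\mathcal C}Tu$ is constant, so its squared error there is at least $q_{B_i}(u)$. Hence, for every $b\ge0$,

$$\delta\|u\|^2\ge\sum_{i=1}^M\min\{q_{B_i}(u),b\}-(m-1)b. \tag{10}$$

Let $\xi$ be a centered Gaussian vector with covariance $S$, so that $\mathrm E\|\xi\|^2=1$. Each $q_{B_i}(\xi)$ is distributed as $a\sum_jw_jZ_j^2$, where the $Z_j$ are independent standard normal variables, $w_j\ge0$ and $\sum_jw_j=1$. Take $b=az_p^2$. By concavity of $x\mapsto\min\{x,b\}$,

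$$\mathrm E\min\{q_{B_i}(\xi),b\}\ge a\,\mathrm E\min\{Z^2,z_p^2\}=a\psi(p)+pb.$$

Put $u=\xi$ in (10) and take expectations. Since $Mp=m-1$, this gives $\delta\ge Ma\psi(p)$. By (9),

$$\lambda_{\max}(Q)\le\delta/\psi(p)+\beta^{-1}\log n.$$

Let $\beta\to\infty$ along a sequence for which $(\mathcal B,S)$ converges. The limiting binning satisfies (4). In the limit, the $e_i$ are still equal and $\operatorname{tr}(SQ)=\lambda_{\max}(Q)$, which is the property described after the theorem.

*Step 3: arbitrary $H$.* For a finite-dimensional subspace $F$, let $\Sigma_F$ be the set of $\mathcal B\in\Sigma$ such that $\sum_iq_{B_i}(u)\le\delta\|u\|^2/\psi(p)$ for all $u\in F$. It is closed, and it is nonempty by Step 2. Since $\Sigma_{F+F'}\subset\Sigma_F\cap\Sigma_{F'}$, compactness gives a binning common to all $\Sigma_F$. The minima in (4) are attained by lower semicontinuity. □

*Proof of Theorem 2.* We use the notation of Lemma 1 below. Let

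$$J_0=tT^*T,\qquad J_1=tT^*P_{\mathcal B}T,\qquad \eta=1-\Delta_t(\mathcal B).$$

Then $\eta\in(0,1]$ is the largest number such that $I+J_1\succeq\eta(I+J_0)$. For $U$ as in Lemma 1, we have $U^*U\preceq I$, and therefore

$$I+U^*J_1U=(I-U^*U)+U^*(I+J_1)U\succeq\eta(I+U^*J_0U).$$

It follows that $\Lambda(J_0,A)\ge\eta\Lambda(J_1,A)$ for every $A$.

For a functional $A=\langle a,\cdot\rangle$, the definition of $\Lambda$ gives $\Lambda(J,A)=\langle a,(I+J)^{-1}a\rangle$. Inversion reverses the order of positive operators, so the infimum of $\Lambda(J_0,A)/\Lambda(J_1,A)$ over nonzero functionals is exactly $\eta$. The risk bounds of Lemma 1 now give (5).

To prove (6), denote the supremum there by $\omega^2$, and put $\lambda=t/\tau$. The assumption says that $I+J_0/\lambda\preceq2(I+J_1/\lambda)$. Hence

$$J_0\preceq\lambda I+2J_1,\qquad A^*A\preceq2\omega^2(I+J_1/\lambda). \tag{11}$$

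Fix $U$, and write

$$X=AU,\quad Y=U^*J_1U,\quad V=U^*U,\quad G=(I+Y)^{-1},\quad \Gamma=G-(I+Y+\lambda V)^{-1}.$$

The first inequality in (11) gives

$$\operatorname{tr}\big[X(I+Y+\lambda V)^{-1}X^*\big]\le2\Lambda(J_0,A).$$

Clearly $0\preceq\Gamma\preceq I$. Also $\Gamma\preceq\lambda GVG$, by the inequality $I-(I+E)^{-1}\preceq E$ with $E=\lambda G^{1/2}VG^{1/2}$. Since $\operatorname{tr}V\le1$ and $GYG\preceq I/4$, the second inequality in (11) yields

$$\operatorname{tr}(X\Gamma X^*)\le2\omega^2\big(\operatorname{tr}(\Gamma V)+\lambda^{-1}\operatorname{tr}(\Gamma Y)\big)\le\tfrac52\omega^2.$$

Adding the two bounds and taking the supremum over $U$, we get $\Lambda(J_1,A)\le2\Lambda(J_0,A)+\frac52\omega^2$. Lemma 1 gives (6). □

*Proof of Corollary 1.* The first inequality in (7) is immediate. Denote the middle term by $\Delta$. Theorem 1, applied to $\sqrt t\,T$ and the Hilbert norm $\|\cdot\|_t$, gives $\psi(p)\Delta\le\delta_t(m)$ with $p=(m-1)/M$. As $\Delta\le1$, we obtain $\Delta\le\delta_t(m)+1-\psi(p)$. Now use (3), whose right side increases on $(0,1]$.

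By (5), condition 1 implies condition 2. Conversely, condition 2 says that $\delta_t(\lceil Cm_t\rceil)\le1-c$. Take $M$ to be a fixed multiple of $\lceil Cm_t\rceil$, large enough that the last term of (7) is at most $c/2$, and apply (5). □

*Proof of Theorem 3.* Suppose that $|\mathcal B|<N(t/(2\varepsilon^2))$. The span of the first $N(t/(2\varepsilon^2))$ right singular vectors then contains a unit vector $u$ with $P_{\mathcal B}Tu=0$. For this vector $t\|Tu\|_\mu^2>2\varepsilon^2$, so

$$d_t(\mathcal B,u)>\frac{2\varepsilon^2}{1+2\varepsilon^2}>\varepsilon^2.$$

This proves the lower bound.

For the upper bound, let $n=N(2t/\varepsilon^2)$. Then $\sqrt t\,\sigma_{n+1}\le\varepsilon/\sqrt2$. Also $n\ge1$, because $T1=1$ and $\|1\|=1$. Fix a unit vector $u$. Lemma 2 gives a step function $v$ that crosses each level at most $n$ times and satisfies

$$|v|\le2,\qquad \sqrt t\,\|Tu-v\|_\mu\le3\varepsilon/4.$$

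With $\gamma=\varepsilon/16$, define

$$c_0=0,\qquad c_{i+1}=c_i+\gamma\max\{c_i,t^{-1/2}\}.$$

At most $C\varepsilon^{-1}\log t$ of the levels $\pm c_i$ lie in $[-2,2]$. Let $\tilde v$ be $v$ rounded towards zero to one of these levels. Whenever $\tilde v$ changes value, so does one of the indicators $\mathbf 1_{\{v\ge c_i\}}$ or $\mathbf 1_{\{v\le-c_i\}}$, $i\ge1$. Each indicator changes at most $n$ times, as one sees by shifting its level slightly off the finitely many values of $v$. Thus $\tilde v$ has at most $m=\lceil C'n\varepsilon^{-1}\log t\rceil$ steps.

Since $|v-\tilde v|\le\gamma\max\{|v|,t^{-1/2}\}$ and $\|u\|_t\ge1$,

$$\sqrt t\,\|v-\tilde v\|_\mu\le\gamma\big(1+t\|v\|_\mu^2\big)^{1/2}\le\gamma\big(\|u\|_t+3\varepsilon/4\big)\le2\gamma\|u\|_t.$$

Hence $\sqrt t\,\|Tu-\tilde v\|_\mu\le\frac78\varepsilon\|u\|_t$, and so $\delta_t(m)\le\frac{49}{64}\varepsilon^2$. Choose an absolute integer $a$ with $\psi(1/a)\ge49/64$. Theorem 1, applied to $\sqrt t\,T$ and $\|\cdot\|_t$ with $M=am$, gives $m_t(\varepsilon)\le am$. □

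*Proof of Proposition 1.* Divide $[0,1]$ into $n$ equal blocks, and let $z(y)\in[0,1]$ be the relative position of $y$ in its block. Let $\chi$ equal $1$ on the left half and $-1$ on the right half of each block. Put

$$z_0=t^{-1/2},\qquad \ell=\log(1/z_0),\qquad w(z)=\min\{1,(z_0/z)^{1/2}\}.$$

Define $k(y,x)=n[1+\chi(x)w(z(y))]$ if $x$ and $y$ lie in the same block, and $k(y,x)=0$ otherwise.

Each diagonal block of this kernel is nonnegative and has rank at most two. Its minors of order two are nonnegative because $w$ is nonincreasing. Hence $k$ is totally positive and has rank at most $2n$. The measure $\mu$ is Lebesgue measure.

For $u(x)=\sin2\pi nx$, one finds $Tu=(2/\pi)w(z(\cdot))$. Thus $\|Tu\|_\mu^2=a(1+\ell)$, where $a=4z_0/\pi^2$. For $t\ge t_0(s,n)$, we have $\ell\ge1$ and $t\|Tu\|_\mu^2\ge\|u\|^2$, so that $\|u\|_t^2\le4ta\ell$.

Let $r=\lceil\ell/(80\varepsilon)\rceil$ and $h=\ell/r$. Then $40\varepsilon\le h\le1$. In every block, divide the range $z_0\le z\le1$ into $r$ cells of logarithmic length $h$. Direct integration over such a cell $B$ gives

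$$q_B(u)=\frac an\Big(h-4\tanh\frac h4\Big)\ge\frac{ah^3}{50n}.$$

A binning with at most $nr/2$ bins leaves at least $nr/2$ cells uncut. Its squared error is therefore at least $a\ell h^2/100$, and $d_t(\mathcal B,u)\ge h^2/400>\varepsilon^2$. Consequently $m_t(\varepsilon)>nr/2\ge n\log t/(320\varepsilon)$. □

*Proof of Theorem 4.* Write

$$F(y)=\int_y^1f_0,\qquad W(y)=\int_y^1f_0u,\qquad v=Tu=W/F.$$

Then $F\asymp1-y$, $d\mu=2yF\,dy$ and $v'=f_0(v-u)/F$.

*Part 1.* On each bin $B$ of $\mathcal B_m^*$,

$$\min_c\int_B(v-c)^2\,y(1-y)\,dy\le Cm^{-2}\int_B(v')^2\,y(1-y)^2\,dy. \tag{12}$$

On an interior bin, both $y$ and $1-y$ vary by a factor of at most four, and the squared length of the bin is at most $9(1-y)/m^2$. So (12) follows from the Poincaré inequality. The first bin has length at most $2/m$, and the last has length $m^{-2}$. For these two, (12) follows from Hardy's inequality

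$$\int_0^h\big(g(x)-g(h)\big)^2dx\le4\int_0^hx^2g'(x)^2dx,$$

with $x=y$ and $x=1-y$, respectively.

Next, $\sqrt y\,|v(y)|\le C(1-y)^{-1}\int_y^1\sqrt x\,|u(x)|\,dx$. Hardy's inequality for averages therefore gives $\int yv^2\le C\int yu^2$. Summing (12) over the bins, we obtain

$$\|v-P_{\mathcal B_m^*}v\|_\mu^2\le Cm^{-2}\int_0^1yu^2\,dy. \tag{13}$$

We claim that, for every integer $n\ge1$,

$$\int_0^1yu^2\,dy\le C\big(n^2\|Tu\|_\mu^2+n^{-2s}\|u\|^2\big). \tag{14}$$

Let $I$ be one of $n$ equal subintervals, of length $h=1/n$. On $I$, the function $u$ differs from a Taylor polynomial $g$ of degree less than $s$ by at most $b=h^{s-1/2}\|u^{(s)}\|_{L^2(I)}$. Let $a=\sup_I|g|$. By equivalence of norms on polynomials and Markov's inequality, the right half of $I$ contains an interval $I'$ of length $ch$ on which $|g|\ge ca$, where $c=c(s)>0$.

If $b\ge ca/2$, then $\int_Iu^2\le Chb^2$. Otherwise, $W'=-f_0u$ has constant sign on $I'$ and modulus at least $c'a$. Then $\int_{I'}W^2\ge c''a^2h^3$, while $\int_Iu^2\le Ca^2h$. In both cases,

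$$\int_Iu^2\le C\Big(h^{-2}\int_{I'}W^2+h^{2s}\int_I(u^{(s)})^2\Big).$$

Multiply by $\sup I$, which is at most one and at most $2y$ for $y\in I'$, and sum over $I$. Since $\int yW^2\le C\|Tu\|_\mu^2$, this proves (14). Part 1 follows from (13) and (14) with $n=\lceil t^{1/(2s+2)}\rceil$.

*Part 2.* Let $I\subset[1/2,1]$ be an interval of length $h$ contained in one bin. Place a rescaled copy of a fixed smooth bump of height one in each third of $I$. There is a linear combination $u$ of these bumps, with largest coefficient of modulus one, such that $\int f_0u=0$ and $\int Tu\,d\mu=0$. Then $Tu$ vanishes outside $I$, and $P_{\mathcal B}Tu=0$.

We have $\|u\|^2\le Ch^{1-2s}$. As in the proof of (14), $\int_IW^2\ge ch^3$, and hence $\|Tu\|_\mu^2\ge ch^3/(1-\inf I)$. Therefore

$$1-\Delta_t(\mathcal B)\le\frac{\|u\|^2}{t\|Tu\|_\mu^2}\le C\,\frac{1-\inf I}{t\,h^{2s+2}}.$$

Every binning with $m$ bins admits $h\ge1/(2m)$. For equal lengths, take $I=[1-1/m,1]$. For equal $\mu$-measures, the bound $\mu([1-h,1])\le Ch^2$ allows $I=[1-cm^{-1/2},1]$. In each case, apply (5).

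*Part 3.* Let $\tau=(cm)^{2s+2}$, with $c>0$ small. If $\tau\ge1$, Part 1 gives $\Delta_\tau(\mathcal B_m^*)\le1/2$, and (14) gives $\|Au\|^2\le Cm^{-2s}\|u\|_\tau^2$. The upper bound then follows from (6). If $\tau<1$, then $m$ is bounded and the upper bound is trivial.

For the lower bound, first note that $R_t(\mathcal B,A)\ge R_t(A)$. The span of $m+1$ disjoint, equally scaled bumps filling $[1/2,1]$ contains a function $u$ with $\|u\|=1/2$ and $P_{\mathcal B}Tu=0$. The parameters $\pm u$ belong to $\Theta$ and give the same law of the counts. Thus $R_t(\mathcal B,A)\ge\|Au\|^2\ge cm^{-2s}$. □

The first lemma is a Poisson version of a known type of bound for ellipsoids in regression; see [13, 14]. We include the proof for completeness.

**Lemma 1.** *In model (2), let $\Pi$ be the identity or $P_{\mathcal B}$, and let $R$ be the corresponding minimax risk for $A$. Put $D=\sqrt t\,\Pi T$, $J=D^*D$ and*

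$$\Lambda(J,A)=\inf_W\big\{\|A-WD\|^2+\|W\|_{HS}^2\big\},$$

*where $W$ ranges over the Hilbert–Schmidt operators from $L^2(\mu)$ to the target space of $A$. Then*

$$\Lambda(J,A)=\sup_U\operatorname{tr}\big[AU(I+U^*JU)^{-1}U^*A^*\big], \tag{15}$$

*where the supremum is over all $n$ and all maps $U\theta=\sum_{i\le n}s_i\theta_ie_i$ on $\mathbb R^n$ with orthonormal $e_i\in H$ and $\sum s_i^2\le1$. Moreover,*

$$\frac{\Lambda(J,A)}{4\pi^2L^2}\le R\le(1+L)\Lambda(J,A).$$

*Proof.* For a finite-rank operator $S\succeq0$ with $\operatorname{tr}S\le1$, let

$$r(W,S)=\operatorname{tr}\big[(A-WD)S(A-WD)^*\big]+\|W\|_{HS}^2.$$

Then $\Lambda=\inf_W\sup_Sr$. Comparison with $W=0$ shows that, in either order of optimization, $W$ may be restricted to the weakly compact ball $\|W\|_{HS}\le\|A\|$. The function $r$ is convex and weakly lower semicontinuous in $W$, and affine in $S$. Fan's minimax theorem [8] therefore allows the infimum and supremum to be exchanged. Writing $S=UU^*$ and solving the least squares problem in $W$ gives (15).

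For the upper bound on $R$, represent $W$ as $Wv=\int wv\,d\mu$, with a vector-valued kernel satisfying $\int\|w\|^2d\mu=\|W\|_{HS}^2$. Let $\Xi$ be the observed process, and put

$$\hat a=t^{-1/2}\int(\Pi w)\,d(\Xi-t\mu).$$

When $\Pi=P_{\mathcal B}$, this estimator uses only the counts. Its mean is $WDu$, and its total variance is at most $(1+L)\|W\|_{HS}^2$. This proves the upper bound.

For the lower bound, fix $U$ and let $u=U\theta/(2L)$, where the $\theta_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $u\in\Theta$ and $|\Pi Tu|\le1/2$. The Poisson model is regular in $\theta$, with information matrix at most $U^*JU/(2L^2)$. The prior has information matrix $\pi^2I$.

By the van Trees inequality [9], the Bayes mean squared error matrix is at least the inverse of the sum of the prior information and the expected information of the data. It is thus at least $\pi^{-2}(I+U^*JU)^{-1}$. The Bayes estimator of $Au$ is $AU\,\mathrm E(\theta\mid\text{data})/(2L)$, so its risk is at least $(4\pi^2L^2)^{-1}$ times the trace in (15). Take the supremum over $U$. □

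**Lemma 2.** *Let $k$ be totally positive and $H=W_2^s$ with norm (8). For every $\|u\|\le1$, $n\ge1$ and $\zeta>0$, there is a step function $v$ such that $|v|\le2$, $\|Tu-v\|_\mu\le\sigma_{n+1}+\zeta$, and $v-c$ has at most $n$ sign changes for every $c\in\mathbb R$.*

*Proof.* Zeros are discarded when counting sign changes. We use three classical facts [15, Chapters 2, 3 and 5].

- A matrix with nonnegative minors is a limit of matrices with strictly positive minors (Whitney).
- Multiplication by a matrix with nonnegative minors does not increase the number of sign changes of a vector.
- A square matrix with strictly positive minors has simple positive eigenvalues. Every combination of the eigenvectors belonging to its $n$ largest eigenvalues has at most $n-1$ sign changes (Gantmacher–Krein).

Let $b_1,\dots,b_d$, with $d=s+r>n$, be the functions $1,x,\dots,x^{s-1}/(s-1)!$, followed by the $s$-fold integrals of the $L^2$-normalized indicators of $r$ equal subintervals, taken from left to right. They are orthonormal in $H$. Let $\Pi_r$ be the orthogonal projection onto their span.

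The kernel $(x,j)\mapsto b_j(x)$ is totally positive. Indeed, the ordered indicators have this property, and it passes from any system $(h_j)$ to the system $(1,\int_0^xh_1,\int_0^xh_2,\dots)$. To see this, subtract consecutive rows in a minor of the new system. The result is an integral of minors of the old one.

Let $\mathcal C$ be a binning into $q\ge d$ intervals $C_i$ of equal $\mu$-measure. In the natural orthonormal bases, $P_{\mathcal C}T\Pi_r$ has the matrix

$$\mathbf T_{ij}=\sqrt q\int_{C_i}\int_0^1k(y,x)f_0(x)b_j(x)\,dx\,dy.$$

By the integral form of the Cauchy–Binet formula, all minors of $\mathbf T$ are nonnegative. The projections $\Pi_r$ and $P_{\mathcal C}$ converge strongly to the identity as $r,q\to\infty$, and $T$ is compact. We may therefore assume that $\|T-P_{\mathcal C}T\Pi_r\|\le\zeta/4$.

Choose $\mathbf M$ with strictly positive minors and $\|\mathbf M-\mathbf T\|\le\zeta/4$. Since $q\ge d$, the matrix $\mathbf M^{\mathsf T}\mathbf M$ also has strictly positive minors. Let $\theta$ be the coordinate vector of $\Pi_ru$, and let $\theta'$ be its orthogonal projection onto the first $n$ eigenvectors of $\mathbf M^{\mathsf T}\mathbf M$. Put

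$$v=P_{\mathcal C}T\sum_j\theta_j'b_j.$$

Then $|v|\le2$, because $\|\theta'\|\le1$. Furthermore,

$$\|Tu-v\|_\mu\le\zeta/4+\|\mathbf T(\theta-\theta')\|\le\zeta/2+\sigma_{n+1}(\mathbf M)\le\sigma_{n+1}+\zeta.$$

Finally, $Tb_1=1$, so subtracting $c$ from $v$ amounts to subtracting $c$ from the first coordinate of $\theta'$. The modified vector has at most $n$ sign changes. So does its image under $\mathbf T$, whose entries are positive multiples of the consecutive values of $v-c$. □
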